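\documentclass[11pt,runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{microtype}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ms}{M_{\mathrm{s}}}

\begin{document}

\title{A Short Proof of Peng's Volume Guarantee\\ for Uniform-Price AMM Mechanisms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Peng's Volume Guarantee}
\institute{}
\maketitle

\begin{abstract}
A batch exchange can clear buyers, sellers, and an automated market maker (AMM)
at a single price, subject to the product of the AMM's reserves not decreasing.
Suppose that orders are divisible and that each user has a private unit value
and a private quantity in $[\underline q,\bar q]$. Peng (2026) proved that this
market has a randomized uniform-price mechanism that is feasible, individually
rational, and weakly quantity incentive compatible in every realization, with
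expected volume at least $V^\ast/(6L^2)-\frac83\bar q$. Here $V^\ast$ is the
best feasible, individually rational uniform-price volume on the reported
orders, and $L=\max\{1,\lceil\log_2(\bar q/\underline q)\rceil\}$.

We give a short proof of this theorem, with the stronger bound
\[
  \frac{V^\ast}{6}-\frac{41}{16}\,\bar q .
\]
Our mechanism samples each user with probability $1/4$, finds the best price
for the sample, and posts it to everyone else. No user who trades can affect
the price, and the volume bound needs only a gambler's-ruin estimate and one
variance. An independent appendix gives a short proof of the guarantees for
Peng's own mechanism.
\end{abstract}

\section{Introduction}

An automated market maker (AMM) is a pool of two assets that accepts any trade
allowed by a rule on its reserves. When orders reach the pool one at a time,
their sequence determines their prices. Clearing a whole batch at one price
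removes this dependence, but a user may still try to move that price by
misstating her value or by holding back part of her order.

Peng~\cite{peng} studies how much trade is compatible with protection against
such reports. His incentive requirement, weak quantity incentive compatibility
(WQIC), together with individual rationality (IR), excludes every profitable
deviation that does not overstate quantity. Let quantities lie in
$[\underline q,\bar q]$, and put $\gamma=\bar q/\underline q$ and
$L=\max\{1,\lceil\log_2\gamma\rceil\}$. The main theorem of~\cite{peng} gives a
randomized uniform-price mechanism that is ex-post feasible, IR, and WQIC, and
whose volume $V$ satisfies
\begin{equation}\label{eq:peng}
  \E[V]\ge\frac{V^\ast}{6L^2}-\frac83\,\bar q,
\end{equation}
where $V^\ast$ is the optimal feasible IR uniform-price volume. The proof
rounds quantities into buckets and mixes three clearing modes. It establishes
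incentives through a case analysis of trade reduction, and volume through a
transportation argument between buckets. Chen and Peng~\cite{chenpeng} later
reached the optimal order of loss,
$V^\ast-\E[V]=O(\sqrt{\bar qV^\ast}+\bar q)$, with a more elaborate mechanism.

Both proofs must control how a trading user's own report affects her price.
For~\eqref{eq:peng}, one can afford to avoid this question by letting a
constant fraction of the users set the price and excluding them from trade.

\paragraph{Contributions.}
First, we prove Peng's theorem with such a sampling mechanism
(Theorems~\ref{thm:feas}--\ref{thm:volume}). In the same model and with the
same ex-post properties, it has expected volume at least
$V^\ast/6-\frac{41}{16}\bar q$. Since $L\ge1$ and $\frac{41}{16}<\frac83$, this
implies~\eqref{eq:peng} on every instance. The volume proof makes two
comparisons: the unsampled users can trade almost as much as the sample at all
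prices simultaneously, and at the optimal price the sample can trade about
$V^\ast/4$. Trades between users and trades with the pool are treated together.
We do not recover the sharper large-market guarantee of~\cite{chenpeng}.

Second, we shorten Peng's accompanying argument that full incentive
compatibility (IC) limits a feasible, ex-post IR uniform-price mechanism to an
$O(1/\gamma)$ fraction of $V^\ast$ in the worst case
(Theorem~\ref{thm:upper}).

Finally, Peng phrases his guarantees as properties of his particular bucket
mechanism. Appendix~\ref{app:bucket} proves them in that form as well, with
half the additive loss. The body of the paper does not use the appendix.

\section{Related Work}

Batch execution in which a pool's trading function may increase was studied by
Canidio and Fritsch~\cite{canidio} and Ramseyer et al.~\cite{ramseyer}. The
model, the benchmark, and WQIC are due to Peng~\cite{peng}, whose mechanism
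builds on trade reduction~\cite{mcafee,sbba}. Chen and Peng~\cite{chenpeng}
stabilize the price by randomized rounding, recompute it without the parties to
each tentative trade, and execute only trades that pass a certification test.
They use a separate rule when one side has at most one user. We follow their
notation for pool capacities. Their paper also contains the elementary
fixed-price volume formula, in an equivalent form, and filling by priority.

Pricing from a random sample is a standard technique; see Goldberg et
al.~\cite{goldberg} and, for two-sided markets, Baliga and
Vohra~\cite{baliga}. The mechanism closest to ours is Lottery-MUDA of
Segal-Halevi, Hassidim, and Aumann~\cite{muda}. It halves a market without a
pool, lets each half trade at the other's equilibrium price, and rations the
long side serially. It therefore uses two prices. We let only one part trade
and choose the price by volume. Our incentive argument is the same
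posted-price argument, applied to WQIC.

Feige et al.~\cite{feige} used ruin probabilities to compare a sample with its
complement on all prefixes of the bid order, and Ha and Hartline~\cite{ha} did
so for biased samples. Lemma~\ref{lem:ruin} is that estimate, carried over to
unequal quantities by convexity. Our contribution is to show that these known
tools suffice for Peng's theorem, constants included. The single sorted list in
the appendix is in the spirit of the order-statistic price rules of Wurman,
Walsh, and Wellman~\cite{wurman} and the ascending auctions of Gonen and
Segal-Halevi~\cite{gonen}.

\section{The model}

We recall the model of~\cite{peng}. Write $(t)_+=\max\{t,0\}$. The pool holds
$x_0>0$ units of a divisible asset and $y_0>0$ units of a numeraire. It may
sell a net amount $d$ at price $p\ge0$ if the new reserves $(x_0-d,\,y_0+pd)$
are non-negative and have product at least $x_0y_0$. At least one new reserve
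is positive, so this amounts to $d(px_0-y_0-pd)\ge0$, that is,
\begin{equation}\label{eq:pool}
  -c(p)\le d\le a(p),\qquad
  a(p)=(x_0-y_0/p)_+,\quad c(p)=(y_0/p-x_0)_+,
\end{equation}
where $y_0/0=\infty$. The function $a$ is nondecreasing and $c$ is
nonincreasing.

\paragraph{Users.}
There are finitely many buyers and sellers. Each has a private type
$(v,q)\in[0,\infty)\times[\underline q,\bar q]$, where
$0<\underline q\le\bar q$, and reports a pair $(\hat v,\hat q)$ from the same
set. The reported value is called a bid for a buyer and an ask for a seller.
Trading $z$ units at price $p$ gives a buyer utility $v\min\{z,q\}-pz$. It gives
a seller utility $pz-vz-(\lambda-1)v(z-q)_+$, where $\lambda\ge1$ is her public
penalty factor. Define the \emph{margin} $m$ as $v-p$ for a buyer and $p-v$ for
a seller. On either side,
\begin{equation}\label{eq:margin}
  \text{the utility of $z$ units is at most $mz$, with equality if $z\le q$.}
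\end{equation}
A buyer \emph{accepts} $p$ if $\hat v\ge p$, and a seller does if
$\hat v\le p$.

\paragraph{Mechanisms and incentives.}
A uniform-price mechanism maps the reports to one price and a quantity $z_k$
for each user $k$. Let $Q_B$ and $Q_S$ be the totals for buyers and sellers.
The outcome is \emph{feasible} if $0\le z_k\le\hat q_k$ for all $k$ and
$d=Q_B-Q_S$ satisfies~\eqref{eq:pool}. Fix a user of type $(v,q)$ and the other
reports, and let $u(\hat v,\hat q)$ be her true utility when she reports
$(\hat v,\hat q)$. In every such situation, IR requires $u(v,q)\ge0$, and WQIC
requires
\begin{align}
  u(\hat v,\hat q)&\le\max\{u(v,\hat q),0\}
     &&\text{for all }(\hat v,\hat q),\tag{W1}\label{w1}\\
  u(v,\hat q)&\le u(v,q)
     &&\text{for all }\hat q\in[\underline q,q].\tag{W2}\label{w2}
\end{align}
A randomized mechanism draws a seed independently of the reports. It has a
property \emph{ex post} if it has that property for every seed. It is
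\emph{fully IC in expected utility} if the report $(v,q)$ always maximizes
$\E[u]$.

\paragraph{Benchmark.}
The volume of an outcome is $V=Q_B+Q_S$. The benchmark $V^\ast$ is the largest
volume of a feasible outcome that is IR for the reported types, which means that
only users who accept the price trade. (Negative prices would permit no such
trade.)

For a set $U$ of users, let $D_U(p)$ and $S_U(p)$ be the total reported
quantities of its buyers and of its sellers who accept $p$. In a feasible IR
outcome for $U$ at price $p$, the two totals are at most
\begin{equation}\label{eq:totals}
  \min\{D_U(p),\,S_U(p)+a(p)\}
  \quad\text{and}\quad
  \min\{S_U(p),\,D_U(p)+c(p)\},
\end{equation}
respectively. These two amounts are feasible together. Indeed, if
$D_U(p)\ge S_U(p)$, the second is $S_U(p)$ and their difference lies in
$[0,a(p)]$; the other case is symmetric. Their sum, denoted $F_U(p)$, is thus
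the best volume for $U$ at price $p$.

The function $F_U$ attains its maximum at $0$ or at a value reported in $U$. To
see this, take a feasible IR outcome of positive volume. Raise its price to the
lowest served bid if $d\ge0$, and lower it to the highest served ask if $d<0$.
The outcome remains feasible and IR.

\section{Our mechanism}

Fix a priority order on the users, independent of their reports. The sampling
mechanism $\Ms$ has three steps.
\begin{enumerate}
\item \emph{Sample.} Put each user into a set $T$ independently with
probability $1/4$. Let $R$ be the set of remaining users.
\item \emph{Price.} Let $\pi$ be the smallest maximizer of $F_T$ among $0$ and
the values reported in $T$.
\item \emph{Clear.} On each side, fill the orders in $R$ that accept $\pi$, in
priority order, until the total given by~\eqref{eq:totals} for $U=R$ and
$p=\pi$ is reached. The last order may be filled in part. All trades take place
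at price $\pi$, and nobody else trades.
\end{enumerate}

\section{Analysis}

We check the ex-post properties first and then bound the volume.

\begin{theorem}[Feasibility and ex-post IR]\label{thm:feas}
Every realization of $\Ms$ is uniform-price, feasible, and IR.
\end{theorem}

\begin{proof}
There is one price, and the totals~\eqref{eq:totals} are feasible. A truthful
user trades at most $q$ units, and only at a non-negative margin, so her
utility is non-negative by~\eqref{eq:margin}.
\qed
\end{proof}

\begin{theorem}[Ex-post WQIC]\label{thm:wqic}
Every realization of $\Ms$ is WQIC.
\end{theorem}

\begin{proof}
A user in $T$ always has utility $0$. A user in $R$ cannot affect $\pi$. She
trades nothing if she rejects $\pi$, and $\min\{\hat q,h\}$ if she accepts it,
where $h\ge0$ does not depend on her report. For a buyer, $h$ is what remains
of $S_R(\pi)+a(\pi)$ after the earlier buyers are served. For a seller, it is
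what remains of $D_R(\pi)+c(\pi)$ after the earlier sellers.

Let $m$ be her true margin at $\pi$. If $m<0$, then by~\eqref{eq:margin} no
report gives positive utility, while the true value gives $0$ with every
quantity. Both conditions follow. If $m\ge0$, the true value accepts $\pi$, so
any other value gives either the same trade or none. This is~\eqref{w1}. For
$\hat q\le q$, the utility $u(v,\hat q)=m\min\{\hat q,h\}$ is nondecreasing in
$\hat q$, which gives~\eqref{w2}.
\qed
\end{proof}

\begin{theorem}[Volume approximation]\label{thm:volume}
On every profile of reports, the volume of $\Ms$ satisfies
\[
  \E[V]\ \ge\ \frac{V^\ast-\sqrt{3\bar qV^\ast}}{4}-2\bar q
       \ \ge\ \frac{V^\ast}{6}-\frac{41}{16}\,\bar q .
\]
In particular, \eqref{eq:peng} holds for every $\gamma\ge1$.
\end{theorem}

The price depends on the sample, so we compare $T$ with $R$ at all prices at
once. Since $R$ is three times as large on average, the error is small
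regardless of the number of users.

\begin{lemma}[Excess of the sample]\label{lem:ruin}
Each of $\delta_B=\max_p\,(D_T(p)-D_R(p))_+$ and
$\delta_S=\max_p\,(S_T(p)-S_R(p))_+$ has expectation at most $\bar q/2$.
\end{lemma}

\begin{proof}
Number the buyers $1,\dots,n$ by decreasing bid, and let $\xi_i$ be $+1$ if
$i\in T$ and $-1$ otherwise. The buyers who accept a given price form a prefix,
so $\E[\delta_B]\le\Phi(\hat q_1,\dots,\hat q_n)$, where
\[
  \Phi(w)=\E\Bigl[\max_{0\le k\le n}\ \sum_{i\le k}\xi_iw_i\Bigr].
\]
The function $\Phi$ is convex, so its maximum on $[0,\bar q]^n$ is attained at
a vertex. There it equals $\bar q$ times the expected maximum of a finite
$\pm1$ walk that starts at $0$ and steps up with probability $1/4$. Such a walk
reaches height $j\ge0$ with probability at most $3^{-j}$. This follows by
induction on its length, conditioning on the first step, because
$\frac14\,3^{-(j-1)}+\frac34\,3^{-(j+1)}=3^{-j}$. Hence
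$\E[\delta_B]\le\bar q\sum_{j\ge1}3^{-j}=\bar q/2$. For $\delta_S$, number the
sellers by increasing ask.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:volume}]
Fix an optimal outcome $z^\ast$, with price $p^\ast$ and totals
$Q_B^\ast,Q_S^\ast$. Replacing $T$ by $R$ lowers each minimum
in~\eqref{eq:totals} by at most $\delta_B+\delta_S$. By the choice of $\pi$,
\begin{equation}\label{eq:first}
  V=F_R(\pi)\ \ge\ F_T(\pi)-2(\delta_B+\delta_S)
   \ \ge\ F_T(p^\ast)-2(\delta_B+\delta_S).
\end{equation}
Let $Z_B\le D_T(p^\ast)$ and $Z_S\le S_T(p^\ast)$ be the sums of $z_k^\ast$
over the sampled buyers and the sampled sellers. The mean of $Z_B-Z_S$ is
$\mu=(Q_B^\ast-Q_S^\ast)/4$, which lies in $[-c(p^\ast),a(p^\ast)]$ because
$z^\ast$ is feasible. Therefore
\begin{equation}\label{eq:second}
  F_T(p^\ast)\ \ge\ \min\{Z_B,Z_S+\mu\}+\min\{Z_S,Z_B-\mu\}
  \ =\ Z_B+Z_S-|Z_B-Z_S-\mu|.
\end{equation}
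Now $\E[Z_B+Z_S]=V^\ast/4$, and by independence
\[
  \bigl(\E|Z_B-Z_S-\mu|\bigr)^2\le\operatorname{Var}(Z_B-Z_S)
  =\frac3{16}\sum_k(z_k^\ast)^2\le\frac3{16}\,\bar qV^\ast .
\]
Taking expectations in~\eqref{eq:first} and~\eqref{eq:second} and applying
Lemma~\ref{lem:ruin} gives the first inequality. The second is the AM--GM
inequality $\frac14\sqrt{3\bar qV^\ast}\le\frac1{12}V^\ast+\frac9{16}\bar q$.
\qed
\end{proof}

This completes the proof of the main theorem.

\section{Why Full IC Costs a Factor of $\gamma$}

Peng complements his theorem with two families of instances on which full IC
allows at most a $3/\gamma$ fraction of $V^\ast$. He lets a small seller imitate
a large one. We use the same deviation but give the small seller cost zero,
which removes the penalty term and improves the constant.

\begin{theorem}[Full IC upper bound]\label{thm:upper}
Fix any reserves, penalty factors, and $N\ge1$, and put $\rho=y_0/x_0$. Every
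feasible, ex-post IR uniform-price mechanism that is fully IC in expected
utility obeys the following bounds.
\begin{enumerate}
\item With $N$ buyers and $N$ sellers, all of type $(\rho,\bar q)$, we have
$V^\ast=2N\bar q$ and $\E[V]\le V^\ast/\gamma$.
\item With no buyers and $N$ sellers of type $(\rho/2,\bar q)$, where
$N\bar q\le x_0$, we have $V^\ast=N\bar q$ and $\E[V]\le2V^\ast/\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $s$ be the sellers' common cost. At price $s$ all orders can be filled,
using $c(\rho/2)=x_0$ in the second instance. This gives $V^\ast$.

Whatever the sellers report, there is no trade at a price above $\rho$, since
no buyer accepts it and $c$ vanishes there. A seller of type $(0,\underline q)$
has utility equal to her receipt, which is therefore at most
$\rho\underline q$ if she is truthful. By IC, her expected receipt from
reporting $(s,\bar q)$ is also at most $\rho\underline q$. By IR for the type
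$(s,\bar q)$, that report is paid at least $s$ per unit. Summing over sellers
gives $\E[Q_S]\le N\rho\underline q/s$ in both instances. In the first,
$V\le2Q_S$ because $a$ vanishes on $[0,\rho]$. In the second, $V=Q_S$.
\qed
\end{proof}

\section{Conclusion}

A price taken from a random sample is enough to separate ex-post WQIC from full
IC. It secures a constant fraction of $V^\ast$, up to an additive $O(\bar q)$,
however widely quantities vary. The simplicity has a cost, since a quarter of
the users are excluded on average. To make the lost fraction vanish at the
optimal rate in large markets, one should use the mechanism of Chen and
Peng~\cite{chenpeng}.

\begin{thebibliography}{99}

\bibitem{baliga}
Baliga, S., Vohra, R.: Market research and market design. Advances in
Theoretical Economics \textbf{3}(1) (2003)

\bibitem{canidio}
Canidio, A., Fritsch, R.: Batching trades on automated market makers. In: AFT
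(2023)

\bibitem{chenpeng}
Chen, J., Peng, Z.: Uniform-price mechanism design for AMMs with optimal volume
guarantees. arXiv:2612.39522 (2026)

\bibitem{feige}
Feige, U., Flaxman, A., Hartline, J.D., Kleinberg, R.: On the competitive ratio
of the random sampling auction. In: WINE (2005)

\bibitem{goldberg}
Goldberg, A.V., Hartline, J.D., Karlin, A.R., Saks, M., Wright, A.: Competitive
auctions. Games and Economic Behavior \textbf{55}(2), 242--269 (2006)

\bibitem{gonen}
Gonen, R., Segal-Halevi, E.: Strongly budget balanced auctions for multi-sided
markets. arXiv:1911.08094 (2019)

\bibitem{ha}
Ha, B.Q., Hartline, J.D.: The biased sampling profit extraction auction.
arXiv:1206.4955 (2012)

\bibitem{mcafee}
McAfee, R.P.: A dominant strategy double auction. Journal of Economic Theory
\textbf{56}(2), 434--450 (1992)

\bibitem{peng}
Peng, Z.: Uniform-price mechanism design for automated market makers.
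arXiv:2610.23547 (2026)

\bibitem{ramseyer}
Ramseyer, G., Goyal, M., Goel, A., Mazi\`eres, D.: Augmenting batch exchanges
with constant function market makers. In: EC (2024)

\bibitem{sbba}
Segal-Halevi, E., Hassidim, A., Aumann, Y.: SBBA: a strongly-budget-balanced
double-auction mechanism. In: SAGT (2016). arXiv:1607.05139

\bibitem{muda}
Segal-Halevi, E., Hassidim, A., Aumann, Y.: MUDA: a truthful multi-unit
double-auction mechanism. In: AAAI (2018). arXiv:1712.06848

\bibitem{wurman}
Wurman, P.R., Walsh, W.E., Wellman, M.P.: Flexible double auctions for
electronic commerce: theory and implementation. Decision Support Systems
\textbf{24}, 17--27 (1998)

\end{thebibliography}

\appendix

\section{The Guarantees for Peng's Bucket Mechanism}\label{app:bucket}

Peng's mechanism $M$ draws block sizes $\Delta_B,\Delta_S$ independently and
uniformly from $\{2^l\underline q:0\le l<L\}$. It retains the users whose
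reported quantity is at least their side's block size. Let $b_1\ge b_2\ge\cdots$
and $s_1\le s_2\le\cdots$ be the retained bids and asks, with ties broken by a
fixed priority and missing asks read as $+\infty$ in $M_1$. One of three modes
is run, chosen uniformly. There is no trade if a side that the mode uses is
empty.
\begin{description}
\item[$M_1$.] Suppose $r=\Delta_B/\Delta_S\ge1$. Let $\kappa$ be the largest
$h$ with $s_{r(h-1)+1}\le b_h$; if there is none, $\kappa=0$ and nobody trades.
If $s_{r\kappa+1}\le b_\kappa$, the first $\kappa$ buyers and $r\kappa$ sellers
win, at price $s_{r\kappa+1}$. Otherwise the first $\kappa-1$ buyers and all
sellers asking at most $b_\kappa$ win, at price $b_\kappa$. Each winning buyer
gets $\Delta_B$, and the winning sellers supply the total in equal shares. For
$\Delta_B<\Delta_S$, exchange the sides and reverse the order of prices.
\item[$M_2$.] The first $k$ buyers each buy $\Delta_B$ from the pool at price
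$b_{k+1}$, where $k\ge0$ is largest such that buyer $k+1$ exists and
$k\Delta_B\le a(b_{k+1})$.
\item[$M_3$.] The first $k$ sellers each sell $\Delta_S$ to the pool at price
$s_{k+1}$, where $k\ge0$ is largest such that seller $k+1$ exists and
$k\Delta_S\le c(s_{k+1})$.
\end{description}

\begin{proposition}
The mechanism $M$ is uniform-price and ex-post feasible, IR, and WQIC. Its
volume satisfies $\E[V]\ge V^\ast/(6L^2)-\frac43\bar q$.
\end{proposition}

\begin{proof}
We treat $M_1$ with $r\ge1$ and $M_2$. The other cases are their mirror images,
with $c$ in place of $a$.

\emph{The pivot.}
List the retained users (only the buyers, in $M_2$) by increasing reported
value. Put sellers before buyers at equal values, and keep the orders
$s_1,s_2,\dots$ and $\dots,b_2,b_1$. Let $d_k$ be $\Delta_B$ times the number
of buyers after user $k$. Say that $k$ \emph{passes} if
\[
  d_k<\Delta_S\cdot\#\{\text{sellers up to and including }k\}
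  \ \text{ in }M_1,
  \qquad
  d_k\le a(\hat v_k)\ \text{ in }M_2 .
\]
The passing users form a nonempty final segment of the list. Call its first
member the \emph{pivot}. Then the price is the pivot's value, and the winners
are the buyers after her and the sellers before her. For $M_2$ this is the
definition. In $M_1$, buyer $h$ passes exactly when $s_{r(h-1)+1}\le b_h$, that
is, when $h\le\kappa$. Ignoring users who do not exist, both the pivot and
seller $r\kappa+1$ therefore come after buyer $\kappa+1$. A seller between
buyers $\kappa+1$ and $\kappa$ passes exactly when her index exceeds $r\kappa$.
So the pivot is the earlier of seller $r\kappa+1$ and buyer $\kappa$, and these
are the two branches of $M_1$.

\emph{Feasibility and incentives.}
Write $d$ for the pivot's $d_k$, and in $M_1$ let $e$ be $\Delta_S$ times the
number of winning sellers. If the pivot is a seller, then $e=d$. If she is a
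buyer, then $d<e\le\kappa\Delta_B=d+\Delta_B$. Hence nobody trades more than her
block. The pool is unused in $M_1$, and the pivot's test is~\eqref{eq:pool} in
$M_2$. Winners accept the price, so $M$ is feasible and IR. Understating
quantity either changes nothing or removes the user, which gives~\eqref{w2}.

For~\eqref{w1}, suppose that $(\hat v,\hat q)$ gives positive utility. The user
then wins, and her true margin is positive by~\eqref{eq:margin}. Replacing
$\hat v$ by $v$ thus keeps her on the same side of the pivot. The tests at the
pivot's position and at the preceding position are unaffected, so the pivot and
the outcome stay the same.

\emph{Volume.}
Fix an optimal outcome with price $p^\ast$ and totals $Q_B^\ast,Q_S^\ast$. For
$\Delta_B=2^l\underline q$, let $\beta_l$ be $\Delta_B$ times the number of
retained buyers who accept $p^\ast$. Define $\sigma_t$ likewise for sellers and
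$\Delta_S=2^t\underline q$. Every quantity lies in $[\Delta,2\Delta]$ for some
block size $\Delta$, so $\sum_l\beta_l\ge Q_B^\ast/2$ and
$\sum_t\sigma_t\ge Q_S^\ast/2$. All block sizes are at most $\bar q$.

In $M_1$, the pivot precedes all buyers who accept $p^\ast$ or follows all
sellers who do. Thus $d\ge\beta_l$ or $e\ge\sigma_t$, and the volume $2d$ is at
least $2\min\{\beta_l,\sigma_t\}-2\bar q$. In $M_2$, if $d+\Delta_B<\beta_l$,
then the pivot's predecessor accepts $p^\ast$ and does not pass, so
$d+\Delta_B>a(p^\ast)$. The volume is therefore at least
$\min\{\beta_l,a(p^\ast)\}-\bar q$. Symmetrically, in $M_3$ it is at least
$\min\{\sigma_t,c(p^\ast)\}-\bar q$.

The minimum of two non-negative numbers is subadditive in each argument.
Together with~\eqref{eq:pool}, this gives
\begin{gather*}
  \sum_{l,t}\min\{\beta_l,\sigma_t\}\ge\tfrac12\min\{Q_B^\ast,Q_S^\ast\},\\
  \sum_l\min\{\beta_l,a(p^\ast)\}+\sum_t\min\{\sigma_t,c(p^\ast)\}
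  \ge\tfrac12|Q_B^\ast-Q_S^\ast| .
\end{gather*}
Averaging over modes and block sizes, we obtain
\[
  \E[V]\ge\frac13\left(\frac{\min\{Q_B^\ast,Q_S^\ast\}}{L^2}
  +\frac{|Q_B^\ast-Q_S^\ast|}{2L}-4\bar q\right)
  \ge\frac{V^\ast}{6L^2}-\frac43\,\bar q,
\]
because $V^\ast=2\min\{Q_B^\ast,Q_S^\ast\}+|Q_B^\ast-Q_S^\ast|$.
\qed
\end{proof}

\end{document}
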